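# The largest attainable vector space of shrinkage rules in heteroscedastic normal models with unknown correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the means of $N$ independent $r$-variate normal vectors whose variances are known, but whose correlations are unknown and may change from one vector to the next. The dimension is fixed, the means are bounded, and the covariance eigenvalues are bounded away from zero and infinity. We consider vector spaces of smooth, polynomially bounded shrinkage rules that contain the constants and the identity, and determine exactly when an estimator can match the best rule in the space. There is a largest such space. It consists of the rules satisfying $\partial_j\delta_k+\partial_k\delta_j=0$ for $j\ne k$, and it has one free bivariate function for each pair of outcomes. A SURE estimator matches its oracle with regret $O(N^{-1}(\log N)^{3r/2+3})$. For any space not contained in it, the worst-case regret of every estimator is bounded away from zero. When $r=2$, the risk of this oracle is within a factor $O(\log^2(2+1/P))$ of the risk $P$ of the best rule of any form. We also give an example in which any number $r\ge2$ of outcomes is worth exactly two to this oracle.

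*Keywords:* Borrowing strength; Compound decision; Heteroscedasticity; Minimax regret; Stein's unbiased risk estimate; Unknown correlation.

*2000 Mathematics Subject Classification:* 62C12, 62C25, 62H12

## 1. Introduction

Since James and Stein (1961), shrinkage has been the standard way of sharing information among many normal means. Xie et al. (2012) showed that, under unequal variances, minimizing Stein's unbiased risk estimate (SURE) asymptotically recovers the best rule in a parametric class. Zhang (1997), Brown and Greenshtein (2009) and Jiang and Zhang (2009) compete with nonparametric classes in the homoscedastic case. Ghosh et al. (2025) develop the nonparametric use of SURE through score matching.

When several outcomes are measured on each unit, one would like to share information among the outcomes too. Ghoreishi (2018) proposed bivariate SURE estimators for this purpose and studied them under a bound on the correlations. Kwon (2025) proved asymptotic optimality with an unrestricted prior covariance matrix, and Soloff et al. (2025) treated nonparametric priors. These theories take the error covariance matrix of each unit as known.

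Often only the variances are known. In the application of Ghoreishi (2018), an arcsine transformation fixes the two variances but leaves a correlation that depends on the unknown parameters. A plug-in value is used, and its effect is examined numerically. Unreported within-study correlations are also a familiar obstacle in multivariate meta-analysis; see Riley et al. (2008) and Riley (2009). The difficulty is that correlated errors can be mistaken for correlated effects.

One safe course is to shrink each coordinate separately. Han and Zhang (2026) compete with the coordinatewise Bayes rule in a correlated Gaussian sequence model. They point out that, for correlated pairs, this rule can lose a constant amount to the joint rule. Barnhard (2026) computes the bias of SURE for linear rules when off-diagonal covariances are ignored. In image denoising, Batson and Royer (2019) dispense with the noise variances by forbidding an output to depend on its own input. Tachella et al. (2025) handle an unknown but common noise level or covariance by constraining the expected Jacobian. We use the same general idea of restricting a rule so that the unknown quantities drop out of its risk estimate. To our knowledge, it has not been determined how far one can go beyond separate shrinkage when each unit has its own unknown correlations.

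We answer this question for vector spaces of rules. We assume normal errors, bounded means, and covariance matrices with eigenvalues in a fixed compact subset of $(0,\infty)$. Our contributions are as follows.

1) We describe all smooth rules whose SURE does not involve the correlations. They form a nonparametric space which permits interactions between two outcomes, but not among three.

2) We construct an estimator that matches the best rule in this space, at the rate $1/N$ up to logarithms.

3) We prove that this space is the largest attainable one among those containing the constants and the identity. Adding any single smooth rule from outside it makes vanishing regret impossible.

4) We show that in the bivariate model the restriction costs at most a logarithmic factor in risk, while separate shrinkage can cost a power.

Results 2) and 3) also hold for other forms of incomplete covariance information, and we prove them in that generality.

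Section 2 sets up the model and defines the estimator. Section 3 states the risk properties. Section 4 compares the oracle risks in two examples, and Section 5 gives applications. The main proofs are collected in the appendix.

## 2. Preliminaries

Let $r\ge2$, and let
$$Y_i\sim N_r(\theta_i,A_i),\qquad i=1,\dots,N,\tag{2.1}$$
be independent. For given $M>0$ and $0<\lambda<1$, the parameters are arbitrary subject to
$$|\theta_i|\le M,\qquad \lambda I\preceq A_i\preceq\lambda^{-1}I.\tag{2.2}$$
In particular, $A_i$ may be related to $\theta_i$ in any way.

Write $\langle A,B\rangle=\operatorname{tr}(A'B)$. To describe what is unknown, fix a linear space $\mathcal V$ of symmetric matrices with trace zero, and decompose
$$A_i=B_i+V_i,\qquad V_i\in\mathcal V,\quad B_i\perp\mathcal V .$$
The statistician is given $B_i$ but not $V_i$. Our main case is the space $\mathcal V_0$ of all symmetric matrices with zero diagonal. Then $B_i$ is the diagonal matrix of variances, and all correlations are unknown.

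The risk of an estimator is
$$R(\hat\theta)=\frac1N\sum_{i=1}^NE|\hat\theta_i-\theta_i|^2 .$$
A *rule* is a map $\delta:\mathbb R^r\to\mathbb R^r$. Its risk $R(\delta)$ is that of $\hat\theta_i=\delta(Y_i)$. For a class $\mathcal G$ of rules, define the oracle risk and the minimax regret by
$$R^*(\mathcal G)=\inf_{\delta\in\mathcal G}R(\delta),\qquad
\operatorname{Reg}_N(\mathcal G)=\inf_{\hat\theta}\ \sup_{(2.2)}\ \{R(\hat\theta)-R^*(\mathcal G)\}.$$
Here $\hat\theta$ may be any function of all the $Y_i$ and $B_i$, and may be randomized. We call $\mathcal G$ *attainable* if $\limsup_N\operatorname{Reg}_N(\mathcal G)\le0$.

Let $\mathcal T$ be the space of infinitely differentiable rules whose derivatives of every order, including order zero, grow at most polynomially. For $\delta\in\mathcal T$ with Jacobian $\nabla\delta$, the identity of Stein (1981) gives
$$E|\delta(Y_i)-\theta_i|^2=E\big\{|\delta(Y_i)-Y_i|^2+2\langle B_i,\nabla\delta(Y_i)\rangle-\operatorname{tr}B_i\big\}+2E\langle V_i,\nabla\delta(Y_i)\rangle .\tag{2.3}$$
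The expression in braces is observable, and we denote its average over $i$ by $SURE(\delta)$. It is unbiased for $R(\delta)$ on the space
$$\mathcal G_{\mathcal V}=\{\delta\in\mathcal T:\ \langle V,\nabla\delta(y)\rangle=0\text{ for all }V\in\mathcal V,\ y\in\mathbb R^r\}.$$
This space contains the constants and the identity, and hence the ordinary shrinkage rules $\mu+b(y-\mu)$. We write $\mathcal G_0$ for $\mathcal G_{\mathcal V_0}$. Thus
$$\mathcal G_0=\{\delta\in\mathcal T:\ \partial_j\delta_k+\partial_k\delta_j=0\text{ for all }j\ne k\},$$
and we call its members *correlation-free*.

Our estimator minimizes a smoothed and trimmed version of SURE over $\mathcal G_{\mathcal V}$. For $N\ge3$ put
$$L=M+\sqrt{\log N},\qquad \Omega=C_1L\sqrt{\log N},\qquad \tau=C_2\,\Omega^r\frac{\log N}{N},$$
$$K(x)=\prod_{j=1}^re^{-L^2x_j^2/2}\,\frac{\sin\Omega x_j}{\pi x_j}.$$
The constants $C_1,C_2\ge1$, and $C_0$ below, depend only on $r$ and $\lambda$. They are chosen in the appendix. Fix a smooth function $\kappa:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

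Split the units into a set $\mathcal I$ and its complement by independent fair coins. From the units outside $\mathcal I$, form
$$\hat F(y)=\frac2N\sum_{i\notin\mathcal I}K(y-Y_i),\qquad \hat S(y)=\frac2N\sum_{i\notin\mathcal I}B_iK(y-Y_i),$$
$$\chi(y)=\kappa\Big(\frac{\hat F(y)}{\tau}\Big)\Big\{1-\kappa\Big(\frac{2|y|}{C_0L}\Big)\Big\}.$$
With the divergence of a matrix taken row by row, let
$$\widehat{SURE}(\delta)=\int\chi^2\big\{\hat F\,|\delta-y|^2-2(\delta-y)'\operatorname{div}\hat S\big\}\,dy.\tag{2.4}$$
Choose $\hat\delta\in\mathcal G_{\mathcal V}$ minimizing (2.4) to within $1/N$. For measurability, take the first such element of a fixed countable subset that is dense for uniform convergence on compact sets. Let $\tilde\delta(y)$ be the projection of $\hat\delta(y)$ onto the ball of radius $M$, and set
$$\hat\theta_i^{SURE}=\tilde\delta(Y_i),\qquad i\in\mathcal I.\tag{2.5}$$
The remaining units are estimated by exchanging the roles of the two sets.

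**Remark 2.1.** The criterion (2.4) is a weighted least squares criterion, and no correlation is estimated. Averaging (2.5) over the random split gives a nonrandomized estimator with no larger risk.

## 3. Risk properties of the correlation-free SURE estimator

We first describe $\mathcal G_0$.

**Lemma 3.1.** *A rule $\delta\in\mathcal T$ belongs to $\mathcal G_0$ if and only if there are smooth functions $H_{jk}(y_j,y_k)$, $j<k$, such that*
$$\delta=\sum_{j<k}\big(e_j\,\partial_jH_{jk}-e_k\,\partial_kH_{jk}\big),\tag{3.1}$$
*where $e_1,\dots,e_r$ are the coordinate vectors.*

In the bivariate model, the correlation-free rules are therefore $(\partial_1H,-\partial_2H)$. Separate shrinkage is the special case in which $H$ is additive.

The next theorem shows that the whole space $\mathcal G_{\mathcal V}$ is attainable. It requires no bound on the size or smoothness of the oracle rule.

**Theorem 3.1.** *For model (2.1) under (2.2), and for every $N\ge3$,*
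$$R(\hat\theta^{SURE})\le R^*(\mathcal G_{\mathcal V})+C\,\frac{(M+\sqrt{\log N})^{2r+2}(\log N)^{r/2+2}}{N},$$
*where $C$ depends only on $r$ and $\lambda$.*

The converse applies to all estimators, whether or not they are based on SURE.

**Theorem 3.2.** *Let $\mathcal G\subset\mathcal T$ be a vector space that contains the constants and the identity and is not contained in $\mathcal G_{\mathcal V}$. Then there is $c=c(\mathcal G,\mathcal V,M,\lambda)>0$ such that*
$$\operatorname{Reg}_N(\mathcal G)\ge c\qquad\text{for all }N\ge1 .$$
*This remains true when the supremum defining the regret is restricted to $B_1=\dots=B_N=I$.*

Since $M$ may be arbitrarily small and $\lambda$ arbitrarily close to one, the obstruction is present even for very weak correlations. Together the two theorems give our main result.

**Corollary 3.1.** *Fix $r$, $M$ and $\lambda$. A vector space $\mathcal G\subset\mathcal T$ containing the constants and the identity is attainable if and only if $\mathcal G\subset\mathcal G_{\mathcal V}$. In that case, for $N\ge3$,*
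$$\frac cN\le\operatorname{Reg}_N(\mathcal G)\le C\,\frac{(\log N)^{3r/2+3}}{N},$$
*with positive constants depending only on $r$, $M$ and $\lambda$.*

For the lower bound in the display, take $A_i=I$ and all $\theta_i$ equal. The oracle risk is then zero, while the minimax risk for the common mean has order $1/N$.

It remains to ask whether $\mathcal G_0$ is large enough to be useful. Let
$$P_{jk}=\inf_u\frac1N\sum_{i=1}^NE\{u(Y_{ij},Y_{ik})-\theta_{ij}\}^2,\qquad P=\sum_{j=1}^r\min_{k\ne j}P_{jk},$$
where the infimum is over all measurable $u$. Thus $P$ is the risk of an oracle that estimates each outcome with the help of its most useful partner. For $r=2$ it is the risk of the best rule of any form. If, in addition, all the $A_i$ coincide, it is the Bayes risk when both the covariance matrix and the empirical distribution of the means are known.

**Theorem 3.3.** *For model (2.1) under (2.2),*
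$$R^*(\mathcal G_0)\le C\,\{1+M^2+\log(2+1/P)\}^2\,P,$$
*where $C$ depends only on $r$ and $\lambda$. The right side is read as zero when $P=0$.*

**Remark 3.1.** The oracle may also use the known variances through a grouping, as in Weinstein et al. (2018). Suppose the units are divided into $p$ known groups and the oracle chooses a different rule from $\mathcal G_{\mathcal V}$ in each. Apply (2.5) within the groups, and estimate by zero in groups of size at most two. The remainder in Theorem 3.1 is then multiplied by at most a constant times $p$.

**Remark 3.2.** Nonsingularity cannot be dropped. Take $r=2$, unit variances, all correlations equal to one, and distinct fixed differences $c_i=\theta_{i1}-\theta_{i2}$. Let $\psi_i$ be smooth bumps with disjoint supports, equal to one near $c_i$. The rule generated by
$$H(y)=\sum_i\psi_i(y_1-y_2)(\theta_{i1}y_1-\theta_{i2}y_2)$$
has risk zero. The sums $\theta_{i1}+\theta_{i2}$, however, form $N$ unrelated bounded normal mean problems, whose minimax average risk is a positive constant.

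**Remark 3.3.** We do not claim that the power of the logarithm in Corollary 3.1 is optimal. Also, Theorem 3.2 concerns uniform guarantees relative to a space of rules, with correlations allowed to vary among units. It does not prevent an estimator from beating the correlation-free oracle at particular parameter values.

## 4. Comparison of the oracle risks

We compare $\mathcal G_0$ with the class $\mathcal G_{\rm sep}$ of separate rules, for which $\delta_j$ depends only on $y_j$, and with the class $\mathcal G_{\rm all}$ of all measurable rules.

First consider an effect shared by all outcomes. Let $N$ be even, let half of the $\theta_i$ be zero, and let the other half equal $t(1,\dots,1)'$.

**Proposition 4.1.** *In this example, the limits of $-t^{-2}\log R^*(\mathcal G)$ as $t\to\infty$ are those in Table 1.*

Table 1. Exponential rate of the oracle risk for a shared effect

| Errors | $\mathcal G_{\rm sep}$ | $\mathcal G_0$ | $\mathcal G_{\rm all}$ |
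|---|---|---|---|
| $r=2$, unit variances, common correlation $\rho\in(-1,1)$ | $\frac18$ | $\frac1{4(1+\rho)}$ | $\frac1{4(1+\rho)}$ |
| $r\ge2$, $A_i=I$ | $\frac18$ | $\frac28$ | $\frac r8$ |

In the bivariate model, the correlation-free oracle has the full Bayes exponent for every $\rho$. By Theorem 3.1 this gain is realized from the data. For instance, take $r=2$, $\rho=0$, $t^2=4\log N$ and $M=\sqrt2\,t$. The estimator (2.5) then has risk at most $N^{-1+o(1)}$, whereas the best separate rule has risk $N^{-1/2+o(1)}$. The second row shows that, for this oracle, $r$ outcomes are worth exactly two.

Next consider normally distributed effects with mean zero. Let $r=2$, let the errors have unit variances and a common correlation, and let $\Sigma$ be the marginal covariance matrix of $Y_i$. Risks are now averaged over the effects. Let $A_*$ be the correlation matrix with off-diagonal entry $2\Sigma_{12}/\operatorname{tr}\Sigma$. The rule
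$$\delta_*(y)=y-A_*\Sigma^{-1}y$$
belongs to $\mathcal G_0$. It differs from the Bayes rule by a multiple of $J\Sigma^{-1}y$, where $J=e_1e_2'+e_2e_1'$. By Stein's identity this difference is orthogonal to $\mathcal G_0$, so $\delta_*$ is the correlation-free oracle. Its risk is $2-\operatorname{tr}(A_*\Sigma^{-1}A_*)$, and its advantage over the best separate rule is
$$\frac{\Sigma_{12}^2\,(\Sigma_{11}-\Sigma_{22})^2}{\Sigma_{11}\Sigma_{22}\,\operatorname{tr}\Sigma\,\det\Sigma}.$$
This vanishes when $\Sigma_{11}=\Sigma_{22}$. The normal hierarchical model can therefore suggest that nothing is gained from a second outcome, although Table 1 shows large gains for other distributions of the effects.

## 5. Application to incompletely reported covariance matrices

*Transformed proportions.* In the normal model used by Ghoreishi (2018) for arcsine-transformed trinomial counts, the variances are $1/(4n_i)$ and the correlation is a function of the unknown probabilities. Subject to (2.2), Theorem 3.1 applies to that model with $\mathcal V=\mathcal V_0$, and no plug-in correlation is needed. The error of the normal approximation itself is not covered.

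*Working independence.* A common alternative is to set the error correlations to zero and keep a full prior covariance matrix. With unit variances, this gives the class
$$\mathcal W=\{\mu+\Lambda(\Lambda+I)^{-1}(y-\mu):\ \mu\in\mathbb R^r,\ \Lambda\succeq0\}.$$
Although $\mathcal W$ is not a vector space, the proof of Theorem 3.2 covers it.

**Corollary 5.1.** *For $\mathcal V=\mathcal V_0$ and any $M$ and $\lambda$, we have $\inf_N\operatorname{Reg}_N(\mathcal W)>0$, even when all variances equal one.*

Thus the optimality property that Kwon (2025) obtains with known covariances cannot be retained for this class by any method of tuning.

*Other information.* Suppose only the covariances of certain pairs are missing. Corollary 3.1 then imposes $\partial_j\delta_k+\partial_k\delta_j=0$ for exactly those pairs. If only the total variance $\operatorname{tr}A_i$ is known, the condition is that $\nabla\delta+\nabla\delta'$ be a scalar matrix. For $r=2$ these are the Cauchy–Riemann equations, so the largest attainable space consists of the complex polynomials in $y_1+\mathrm i y_2$.

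## Appendix

Below, $\varphi_i$ denotes the density of $Y_i$.

### Proof of Lemma 3.1

Each term of (3.1) satisfies the equations defining $\mathcal G_0$. Conversely, let $\delta\in\mathcal G_0$. For distinct $j,k,l$,
$$\partial_k\partial_l\delta_j=-\partial_j\partial_l\delta_k=\partial_j\partial_k\delta_l=-\partial_k\partial_l\delta_j ,$$
so
$$\partial_k\partial_l\delta_j=0.\tag{A.1}$$
Hence $\delta_j(y)=\sum_{k\ne j}u_{jk}(y_j,y_k)$ for some smooth $u_{jk}$. The defining equations become $\partial_ku_{jk}=-\partial_ju_{kj}$. The form $u_{jk}\,dy_j-u_{kj}\,dy_k$ is therefore closed on $\mathbb R^2$, and we take $H_{jk}$ to be a primitive. $\square$

### Proof of Theorem 3.1

Constants depend only on $r$ and $\lambda$. Put $\Delta=\Omega^2L^r\tau$, which is a constant multiple of the stated remainder. The loss of (2.5) is at most $4M^2$, and $4M^2\le C\Delta$ if $M>N$. We may therefore assume $M\le N$.

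Choose $C_0$ so that $\Pr(|Y_i|>C_0L/2)\le1/N$, and let $\mathbb B=\{|y|\le C_0L\}$. Define
$$F=\frac2N\sum_{i\in\mathcal I}\varphi_i,\qquad S=\frac2N\sum_{i\in\mathcal I}B_i\varphi_i,\qquad O=\frac2N\sum_{i\in\mathcal I}V_i\varphi_i,\qquad m=\frac{\sum_{i\in\mathcal I}\theta_i\varphi_i}{\sum_{i\in\mathcal I}\varphi_i},$$
with $m=0$ if $\mathcal I$ is empty. Then $|m|\le M$, $|O|\le CF$, and $O(y)\in\mathcal V$. Since $A_i\nabla\varphi_i=(\theta_i-y)\varphi_i$,
$$F\,(m-y)=\operatorname{div}S+\operatorname{div}O.\tag{A.2}$$
For every rule $\delta$,
$$R_{\mathcal I}(\delta):=\frac2N\sum_{i\in\mathcal I}\int|\delta-\theta_i|^2\varphi_i=R_{\mathcal I}(m)+\int F|\delta-m|^2.\tag{A.3}$$

*Step 1: the kernel estimates.* Fourier kernels of this kind go back, in this context, to Zhang (1997). The Fourier transform of $K$ is $\prod_j\Pr(|\xi_j+LZ|\le\Omega)$, with $Z$ standard normal. It lies in $[0,1]$, and it is within $2r\,e^{-\Omega^2/(8L^2)}$ of one when $\max_j|\xi_j|\le\Omega/2$. The transform of $\varphi_i$ has modulus at most $e^{-\lambda|\xi|^2/2}$. Fourier inversion shows that, for $C_1$ large,
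$$\sup_y\big\{|K*\varphi_i-\varphi_i|+|\nabla(K*\varphi_i-\varphi_i)|\big\}\le C/N .$$

For $y\in\mathbb B$, concavity of $\log\varphi_i$ gives $\varphi_i(y-x)\le\varphi_i(y)e^{CL|x|}$. The Gaussian factor in $K$ absorbs this exponential. Hence
$$EK(y-Y_i)^2\le C\Omega^r\varphi_i(y),\qquad E|\nabla K(y-Y_i)|^2\le C\Omega^{r+2}\varphi_i(y).$$
We also have $|\nabla^kK|\le C\Omega^{r+k}$ for $k\le2$, and $\varphi_i^2+|\nabla\varphi_i|^2\le C\varphi_i$.

Let $f=N^{-1}\sum_i\varphi_i$ and $\tau_0=\Omega^r\log N/N$. Over the coins and the data jointly, $\hat F(y)-F(y)$ is a sum of $N$ independent terms. Each is bounded by $C\Omega^r/N$, their total mean is $O(1/N)$, and their total variance is at most $C\Omega^rf(y)/N$. The same bounds hold for $F-f$. They also hold for the entries of $\nabla(\hat F-F)/\Omega$ and of $\operatorname{div}(\hat S-S)/\Omega$.

Apply Bernstein's inequality on a grid in $\mathbb B$ of mesh $1/(N\Omega^2)$. The grid has at most $N^C$ points, and all these functions have Lipschitz constants at most $C\Omega^{r+2}$. Outside an event of probability at most $1/N$, they are therefore all bounded by $C(\sqrt{\tau_0f}+\tau_0)$ throughout $\mathbb B$. The bound for $F-f$ implies $f\le2F+C\tau_0$. Thus, on $\mathbb B$,
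$$|\hat F-F|+\Omega^{-1}|\nabla(\hat F-F)|+\Omega^{-1}|\operatorname{div}(\hat S-S)|\le C(\sqrt{\tau_0F}+\tau_0).\tag{A.4}$$
This event depends only on the coins and on the observations outside $\mathcal I$. We work on it in Steps 2–4.

*Step 2: the trimming.* By (A.4), we can choose $C_2$ so that, on $\mathbb B$,

- $\hat F\ge\tau$ implies $F\ge\tau/2$ and $|F-\hat F|\le\hat F/4$;
- $\hat F\le2\tau$ implies $F\le3\tau$.

On $\{\chi>0\}$ put $\zeta=(F-\hat F)/\hat F$. On that set,
$$|\zeta|\le\tfrac14,\qquad \hat F\zeta^2\le C\tau,\qquad |\operatorname{div}(\hat S-S)|^2\le C\Omega^2\tau\hat F.\tag{A.5}$$
Since $|\nabla F|\le CLF$ on $\mathbb B$, (A.4) also gives $|\nabla\hat F|\le C\Omega\tau$ where $\tau\le\hat F\le2\tau$. Consequently
$$|\nabla\chi|\le C\Omega,\qquad \int_{\{\chi<1\}}F\le3\tau\operatorname{vol}(\mathbb B)+\frac2N\le CL^r\tau.\tag{A.6}$$

*Step 3: removing the unknown covariances.* Let $w=\chi^2\hat F$, and write $\|\cdot\|$ for the norm in $L^2(w\,dy)$. If $\delta\in\mathcal G_{\mathcal V}$, then $g=\delta-y$ satisfies $\langle O,\nabla g\rangle=0$. Integration by parts gives
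$$\int\chi^2g'\operatorname{div}O=-2\int\chi\,g'O\nabla\chi .$$
Combining this with (A.2), we obtain
$$\widehat{SURE}(\delta)=\|\delta-m-e\|^2+\text{constant},\qquad \delta\in\mathcal G_{\mathcal V},$$
where, on $\{\chi>0\}$,
$$e=\zeta\,(m-y)+\frac{\operatorname{div}(\hat S-S)}{\hat F}+\frac{2\,O\nabla\chi}{\chi\hat F}.$$
Note that $\nabla\chi=0$ where $\chi=1$. By (A.5) and (A.6), it follows that $\|e\|^2\le C\Delta$.

Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal G_{\mathcal V}$ in $L^2(w\,dy)$. Then $\|\hat\delta-\Pi(m+e)\|^2\le1/N$, so $\|\hat\delta-\Pi m\|^2\le C\Delta$. Fix any $\delta\in\mathcal G_{\mathcal V}$, and put $z=\hat\delta-m$ and $h=\hat\delta-\delta$. By Pythagoras' theorem,
$$\|z\|^2-\|\delta-m\|^2=\|\hat\delta-\Pi m\|^2-\|\delta-\Pi m\|^2\le C\Delta-\tfrac12\|h\|^2.\tag{A.7}$$

*Step 4: returning to the true density.* We have $\chi^2F=(1+\zeta)w$ and $|z|^2-|\delta-m|^2=2z'h-|h|^2$. Hence (A.7) and $|\zeta|\le1/4$ give
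$$\begin{aligned}
\int\chi^2F\{|z|^2-|\delta-m|^2\}
&\le C\Delta+\int w\{2|\zeta||z||h|-\tfrac14|h|^2\}\\
&\le C\Delta+4\int w\zeta^2|z|^2 .
\end{aligned}\tag{A.8}$$
The last integral need not be small, because $\hat\delta$ can be very large where $F$ is small. The projection onto the ball pays for it. Truncation plays a related role in linear regression; see Forster and Warmuth (2002) and Mourtada et al. (2021).

Put $b=|\hat\delta-\tilde\delta|$. Since $m$ lies in the ball,
$$|\tilde\delta-m|^2\le|z|^2-b^2,\qquad |z|^2\le2b^2+8M^2 .$$
Also $8\zeta^2\le1+\zeta$. Substituting in (A.8) and using (A.5),
$$\int\chi^2F\{|\tilde\delta-m|^2-|\delta-m|^2\}\le C\Delta+32M^2\int w\zeta^2\le C\Delta .$$
By (A.6), $\int(1-\chi^2)F|\tilde\delta-m|^2\le CM^2L^r\tau\le C\Delta$. Thus (A.3) yields
$$R_{\mathcal I}(\tilde\delta)\le R_{\mathcal I}(\delta)+C\Delta\qquad\text{for every }\delta\in\mathcal G_{\mathcal V}.$$

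*Step 5: conclusion.* Given the coins, $\tilde\delta$ is independent of $(Y_i)_{i\in\mathcal I}$. By the symmetry of the split, $R(\hat\theta^{SURE})=ER_{\mathcal I}(\tilde\delta)$, while $ER_{\mathcal I}(\delta)=R(\delta)$ for fixed $\delta$. The exceptional event contributes at most $8M^2/N\le C\Delta$. Taking the infimum over $\delta\in\mathcal G_{\mathcal V}$ completes the proof. $\square$

### Proof of Theorem 3.2 and Corollary 5.1

Choose $\gamma\in\mathcal G$ and $V\in\mathcal V$, of operator norm one, such that $\omega=\langle V,\nabla\gamma\rangle$ is not identically zero. Let $Z\sim N_r(0,I)$. By completeness of the normal location family on an open set of means, there is $\mu$ with
$$|\mu|<M/2,\qquad E\omega(\mu+Z)\ne0 .$$
Below, $\eta>0$ is small, and constants do not depend on $\eta$ or $N$.

*Step 1: two priors with the same marginal distribution.* For $0\le s\le\eta^2$, let $\phi_s$ be the density of $N_r(0,I+sV)$. It satisfies
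$$\partial_s\phi_s=D\phi_s,\qquad D=\tfrac12\langle V,\nabla^2\rangle .$$
Fix a smooth probability density $q_0$ supported in $(-1,1)^r$, and put $q(\theta)=\eta^{-r}q_0((\theta-\mu)/\eta)$. Write $\epsilon_s$ for the point mass at $s$. Define a signed measure on pairs $(\theta,s)$ by
$$\nu=q\,d\theta\otimes(\epsilon_{\eta^2}-\epsilon_0)-Dq\,d\theta\otimes1_{[0,\eta^2]}(s)\,ds .$$
Since $Dq*\phi_s=\partial_s(q*\phi_s)$,
$$\int\phi_s(y-\theta)\,d\nu=0,\qquad \int s\,\phi_s(y-\theta)\,d\nu=\int_0^{\eta^2}(q*\phi_s)(y)\,ds.\tag{A.9}$$

Let $G$ be the product of two distributions. For $\theta$, take the uniform distribution on $\mu+[-\eta,\eta]^r$. For $s$, take the equal mixture of $\epsilon_0$, $\epsilon_{\eta^2}$ and the uniform distribution on $[0,\eta^2]$. Because $q\le C\eta^{-r}$ and $|Dq|\le C\eta^{-r-2}$, we have $|\nu|\le CG$. Hence, for a fixed small $a\in(0,1/4]$,
$$G_\pm=G\pm a\nu$$
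are probability measures.

Draw $(\theta_i,s_i)$ independently from $G_+$, or independently from $G_-$, and set $A_i=I+s_iV$. For small $\eta$, condition (2.2) holds and $B_i=I$. By (A.9), the observations have the same distribution under both priors.

Write $R_G(\delta)$ for the average risk of a rule under $G$, and let $m_G$ be the Bayes rule. For any unit, the other observations are independent of it and have the same law under both signs. The risk of any estimator, averaged over the two priors, is therefore at least $R_G(m_G)$. It follows that, for all $\delta_+,\delta_-\in\mathcal G$,
$$\operatorname{Reg}_N(\mathcal G)\ge R_G(m_G)-\tfrac12\{R_{G_+}(\delta_+)+R_{G_-}(\delta_-)\}.\tag{A.10}$$

*Step 2: an ordinary shrinkage rule is nearly Bayes for $G$.* Put $v=\eta^2/3$ and $\delta_0(y)=\mu+v(y-\mu)$. With $x=y-\mu$ and $U=\theta-\mu$, the ratio $\ell=\phi_s(x-U)/\phi_0(x)$ satisfies
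$$\log\ell=U'x+O(\eta^2(1+|x|^2)).$$
Thus $|\log\ell|\le T:=C\{\eta|x|+\eta^2(1+|x|^2)\}$, and
$$|\ell-1-U'x|\le C\eta^2(1+|x|^4)e^T .$$
Under $G$ we have $EU=0$ and $EUU'=vI$, and $m_G(y)-\mu=E(U\ell)/E\ell$. Therefore
$$|m_G(y)-\delta_0(y)|\le C\eta^3(1+|x|^5)e^{2T}.$$
The marginal density is at most $\phi_0(x)e^T$. For small $\eta$, integration gives
$$R_G(\delta_0)-R_G(m_G)=E_G|\delta_0(Y)-m_G(Y)|^2\le C\eta^6.\tag{A.11}$$

*Step 3: the oracle can exploit the sign.* Take $\delta_\pm=\delta_0\pm t\gamma\in\mathcal G$. By the first identity in (A.9), the observable part of (2.3) integrates to zero against $\nu$. Also $\langle V,\nabla\delta_0\rangle=v\operatorname{tr}V=0$. By the second identity in (A.9),
$$R_{G_\pm}(\delta_\pm)=R_G(\delta_\pm)+2atQ,$$
where
$$Q=\int_0^{\eta^2}\!\!\int\omega\,(q*\phi_s)\,dy\,ds=\eta^2\{E\omega(\mu+Z)+o(1)\}.$$
Let $W=E_G|\gamma(Y)|^2$, which tends to $E|\gamma(\mu+Z)|^2\in(0,\infty)$ as $\eta\to0$. Then
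$$\tfrac12\{R_{G_+}(\delta_+)+R_{G_-}(\delta_-)\}=R_G(\delta_0)+t^2W+2atQ .$$
Choosing $t=-aQ/W$ and using (A.10) and (A.11),
$$\operatorname{Reg}_N(\mathcal G)\ge\frac{a^2Q^2}{W}-C\eta^6\ge c\,\eta^4-C\eta^6 .$$
This is positive for a small fixed $\eta$, and it does not depend on $N$. The theorem follows.

For Corollary 5.1, take $\mu=0$, $V=J$ and $\gamma(y)=Jy$. Then $\omega=2$ and $W\to2$, so $|t|=(a+o(1))\eta^2<v$. The matrices $vI\pm tJ$ are symmetric with eigenvalues in $(0,1)$, so they have the form $\Lambda(\Lambda+I)^{-1}$. Thus $\delta_\pm\in\mathcal W$, and the same argument applies. $\square$

### Proof of Theorem 3.3

If $P=0$, all the $\theta_i$ coincide and a constant rule has risk zero. Assume $P>0$. Regard the index $i$ as uniformly distributed on $\{1,\dots,N\}$, and write $(\theta,Y)$ for $(\theta_i,Y_i)$.

For each $j$, choose $k=k(j)$ minimizing $P_{jk}$. Let $X=(Y_j,Y_k)$ and $u_j(x)=E(\theta_j\mid X=x)$, so that $P_{jk}=E\operatorname{Var}(\theta_j\mid X)$. Differentiating the posterior weights shows that $\nabla u_j(x)$ is the posterior covariance of $\theta_j$ with the gradient of the bivariate log density of unit $i$. That gradient has norm at most $(|x|+M)/\lambda$. Hence
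$$|\nabla u_j(x)|^2\le\lambda^{-2}(|x|+M)^2\operatorname{Var}(\theta_j\mid X=x).\tag{A.12}$$
Repeated differentiation shows that all derivatives of $u_j$ grow at most polynomially.

Put $H_j=y_ju_j(y_j,y_{k(j)})$ and
$$\delta=\sum_{j=1}^r\big(e_j\,\partial_jH_j-e_{k(j)}\,\partial_{k(j)}H_j\big)\in\mathcal G_0 .$$
The $j$th summand differs from $e_ju_j$ by a vector of length $|y_j||\nabla u_j|$. Thus
$$R(\delta)\le2P+2r\sum_jE\{Y_j^2|\nabla u_j|^2\}.$$
Use (A.12), split according to whether $|X|\le M+T$, and bound the posterior variance by $M^2$ on the complement. This gives
$$E\{Y_j^2|\nabla u_j|^2\}\le C(M+T)^4P_{jk}+CM^2(1+M)^4e^{-cT^2}.$$
Taking $T^2$ to be a large constant multiple of $1+M^2+\log(2+1/P)$ makes the last term at most $P$. The theorem follows. $\square$

### Proof of Proposition 4.1

Consider two equally likely normal populations with a common covariance matrix, at Mahalanobis distance $d$, and with densities $p_0$ and $p_1$. The Bayes risk for a parameter taking the values $0$ and $t$ is
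$$\frac{t^2}2\int\frac{p_0p_1}{p_0+p_1}.$$
This is within constant factors of $t^2\Phi(-d/2)$, so its logarithm is $-d^2/8+O(\log t)$ when $d$ is proportional to $t$.

For one coordinate, $d^2=t^2$. For a pair with correlation $\rho$, $d^2=2t^2/(1+\rho)$. For $r$ independent coordinates, $d^2=rt^2$. These values give the columns for $\mathcal G_{\rm sep}$ and $\mathcal G_{\rm all}$. Theorem 3.3 with $M=t\sqrt r$ gives the required upper bounds on $R^*(\mathcal G_0)$, and settles the first row.

It remains to bound $R^*(\mathcal G_0)$ from below when $A_i=I$. Let $\delta\in\mathcal G_0$. By (A.1), $\delta_1(y_1,z)$ is additive in $z=(y_2,\dots,y_r)$ for fixed $y_1$. Hence, for any $\bar z$,
$$\delta_1(y_1,z)=\sum_{k=2}^r\delta_1(y_1,z^{(k)})-(r-2)\,\delta_1(y_1,\bar z),$$
where $z^{(k)}$ is $\bar z$ with its entry of index $k$ replaced by that of $z$.

Let $(y_1,z)$ be uniform on $[t/2,t/2+1]^r$, and let $\bar z$ be an independent standard normal vector. Each argument on the right has at most two uniform coordinates. Its density is therefore at most $2\pi e^{(t/2+1)^2}$ times that of $N_r(0,I)$. It follows that
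$$E\,\delta_1(y_1,z)^2\le Ce^{(t/2+1)^2}R(\delta).$$
Giving every coordinate of $\bar z$ mean $t$ instead yields the same bound for $E\{\delta_1(y_1,z)-t\}^2$. The two left sides add up to at least $t^2/2$. Thus $R(\delta)\ge c\,t^2e^{-(t/2+1)^2}$, which has the exponent stated in Table 1. $\square$
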